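# All-or-Nothing: The Sensors for Which Almost Every POMDP Has an Optimal Finite Controller

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted decision problems in which an agent can pay to measure a hidden state, and ask when a policy with finite memory is *exactly* optimal. For the complete and noiseless measurements of ACNO-MDPs, we prove that almost every model has an optimal finite controller. This holds at any fixed discount factor and for all measuring costs at once. As a result, exact planning, which is undecidable in general, can be carried out on an open set of models of full measure. We then determine which property of the sensor is responsible. Call a sensor *all-or-nothing* if the signals that fail to identify the state all carry the same information. We prove that almost every POMDP with a given sensor has an optimal finite controller if and only if the sensor is all-or-nothing. For every other sensor, and at every measuring cost, infinite memory is necessary almost everywhere in some open set of models.

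## 1 Introduction

In many control problems, information about the state has to be bought. Action-contingent noiselessly observable MDPs (ACNO-MDPs; Nam, Fleming, and Brunskill 2021) model the case in which a measurement reveals the state exactly. Krale, Simão, and Jansen (2023) argue that this structure should make them easier to solve than general POMDPs. Their *act-then-measure* heuristic uses it to lose at most $c/(1-\gamma)$, where $c$ is the measuring cost and $\gamma$ the discount factor. They leave incomplete and noisy measurements as a direction for future work.

It is not obvious that exact measurements make *optimal* behaviour any simpler. An optimal agent may stop measuring forever, and the problem it then faces is undecidable (Madani, Hanks, and Condon 2003). Therefore, *we ask for which sensors optimal behaviour typically has a finite description.*

The answer is a condition on the sensor alone. It does not involve the discount factor, the number of actions or the mixing rate. ACNO-MDPs satisfy the condition. A two-state sensor that errs in both directions violates it, however small the error probabilities are.

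**Contributions.** We 1) prove that almost every ACNO-MDP has an optimal finite controller at every measuring cost, 2) give an exact planning algorithm that halts on an open set of full measure, and 3) characterize the sensors for which almost every POMDP has an optimal finite controller.

## 2 Background

### 2.1 Active-Measure POMDPs

Fix finite sets $S$ and $A$ with at least two elements each, an initial state $s_0$, and $\gamma\in(0,1)$. Each control action $a$ has a stochastic matrix $P_a$ and a reward column $R_a\in\mathbb R^S$. "Almost every $(P,R)$" refers to Lebesgue measure on these tables. Beliefs are row vectors in the simplex $\mathcal B$, with the $\ell_1$ norm, and $\delta_s$ is the point mass at $s$.

A *sensor* is a finite family of nonzero likelihood vectors $L_o\in[0,1]^S$ with $\sum_oL_o=\mathbf 1$. At each step the agent chooses a pair $\langle a,m\rangle\in A\times\{0,1\}$ and earns $R_a(s)-cm$. If $m=1$ and the next state is $s'$, it receives signal $o$ with probability $L_o(s')$. Beliefs are conditioned on actions and signals only. We write $V$ and $Q$ for the optimal discounted value functions, which are continuous in the belief and the parameters.

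For $c=0$ the agent may as well always measure, so the model is an ordinary POMDP with the given sensor. An *ACNO-MDP* is the case in which the signal is the next state. With $v(s)=V(\delta_s)$, its Bellman equation is

$$V(b)=\max_a\Big[bR_a+\max\{\gamma V(bP_a),\ -c+\gamma\, bP_av\}\Big].\tag{1}$$

A *finite controller* has finitely many nodes. Each node specifies an action pair and a successor node for each observation. The controller is *optimal* if it attains $V(\delta_{s_0})$ from its initial node. This happens exactly when it plays an optimal pair after every history of positive probability.

We use Hilbert's metric $d(b,b')=\max_{s,s'}\log\frac{b(s)b'(s')}{b(s')b'(s)}$ on beliefs with a common support. Conditioning on a signal does not increase $d$, and multiplying by a positive matrix contracts it by a factor smaller than one (Birkhoff 1957).

### 2.2 Existing Guarantees

**Truncation need not become exact.** Kapoor and Nair (2025) force a measurement after $N$ unmeasured steps. They bound the loss by $\gamma^Nc/(1-\gamma)$ and give a sufficient condition for it to vanish. No truncation is optimal if the agent ought to stop measuring.

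**Finite transience is a hypothesis.** Sondik (1978) shows that *finitely transient* policies have piecewise linear values. This does not say which models have an optimal policy of that kind.

## 3 Planning Between Measurements

The main difficulty is an infinite stretch of time in which the state is never revealed. We isolate it as an *open-loop problem*, given by reward vectors $R_a$ and nonnegative matrices $T_a$ with row sums in $(0,1)$. The discount factor is absorbed in $T_a$.

For a finite word $u$, let $T_u$ be the corresponding product of matrices. For $w\in A^{\mathbb N}$, define

$$\alpha_w=\sum_{t\ge0}T_{w_0}\cdots T_{w_{t-1}}R_{w_t},\qquad U(b)=\max_w b\alpha_w,\qquad f_u(b)=\frac{bT_u}{bT_u\mathbf 1}.$$

The function $U$ is the unique bounded solution of

$$U(b)=\max_a\big[bR_a+(bT_a\mathbf 1)\,U(f_a(b))\big].\tag{2}$$

A word is optimal from $b$ exactly when each of its letters attains this maximum at the belief reached. An *optimal word* is one that is optimal from some belief.

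The problem is *forgetting* if the Lipschitz constant of $f_u$ tends to zero uniformly as $|u|\to\infty$. For $T_a=\gamma P_a$, this says that all long products of the $P_a$ have nearly equal rows, and we then call $P$ forgetting. By Birkhoff's theorem, $T_a=\gamma P_aD$ is forgetting whenever $P$ is positive and $D$ is a nonzero diagonal matrix with entries in $[0,1]$.

**Definition.** A periodic sequence $z\in A^{\mathbb Z}$ is *attracting* if there is a $k$ such that, for all $t$ and $b$, the only optimal letter at $f_{z_{t-k}\dots z_{t-1}}(b)$ is $z_t$. We fix such a $k$ and call the length-$k$ factors (contiguous subwords) of $z$ its *keys*. A forgetting problem is *locked* if there are a finite set $\mathcal Z$ of attracting sequences and an $N$ such that every optimal word contains one of their keys within its first $N$ letters.

An optimal word that contains a key of $z$ follows $z$ from then on. A locked problem therefore has finitely many optimal words, and all of them are eventually periodic.

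Small perturbations of a locked problem are locked, with the same $\mathcal Z$. Indeed, forgetting and attraction are certified by finitely many strict inequalities on compact sets. By compactness, a sufficiently small perturbation also creates no new optimal prefix of length $N$.

**Lemma 1.**

*(a) Fix $\gamma$ and a nonzero diagonal matrix $D$ with entries in $[0,1]$. For almost every $(P,R)$, the problem with $T_a=\gamma P_aD$ is locked.*

*(b) Fix a forgetting $P$ and any $R$. For almost every $(\gamma,\xi)\in(0,1)\times\mathbb R^A$, the problem with $T_a=\gamma P_a$ and rewards $R_a+\xi_a\mathbf 1$ is locked.*

Intuitively, aperiodic behaviour requires a tie between two optimal futures that follow the same infinite past. There are uncountably many possible ties, so they cannot be excluded one at a time. Moreover, for $\gamma\ge1/2$, distinct futures can have the same discounted action counts, so shifting the rewards need not separate them. Appendix A.1 handles the first obstacle with an entropy argument, and the second with a theorem of Szegő on power series.

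## 4 Exact Planning in ACNO-MDPs

**Theorem 1.** *For every $\gamma\in(0,1)$ there is an open set of pairs $(P,R)$ of full measure on which the following hold.*

1. *For every $c\ge0$, the ACNO-MDP has an optimal finite controller.*
2. *For all but finitely many $c\ge0$, there is a finite controller whose node value vectors $\alpha_i$ satisfy $V(b)=\max_i b\alpha_i$ on all of $\mathcal B$.*

*Both statements also hold for every forgetting $P$ and every $R$, for almost every discount factor and reward offsets $\xi$ as in Lemma 1(b).*

*Proof.* By Lemma 1, it suffices to assume that the open-loop problem with $T_a=\gamma P_a$ is locked.

A *plan* is either an infinite word played without measuring, or a finite word with a measurement at its last step only, after which play is optimal. Following optimal pairs in (1) produces an optimal plan from any belief. Tails of optimal plans are optimal from the beliefs at which they start.

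If an infinite plan $w$ is optimal from $b$, then

$$V(b)=b\alpha_w\le U(b)\le V(b).\tag{3}$$

So $w$ is an optimal word, and is eventually periodic. Every optimal plan thus has finitely many tails.

Choose an optimal plan for each $\delta_s$, and use the tails of these plans as nodes. After observing $s$, move to the plan chosen for $\delta_s$. This controller plays only optimal pairs, which proves part 1.

For part 2, consider the finitely many beliefs on the periodic belief orbits of the members of $\mathcal Z$. Call $c$ *critical* if at one of these beliefs, say $b^*$, we have $V(b^*)=U(b^*)$ and two action pairs are optimal.

In that case there are two optimal plans from $b^*$. The optimal word from $b^*$ is unique, so by (3) one of the plans measures. At any smaller cost, the same policy earns strictly more than $U(b^*)$. Hence $c$ is the least cost at which $V(b^*)=U(b^*)$, and there are finitely many critical costs.

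We claim that $c$ is critical if there are arbitrarily long finite optimal plans. Take a sequence of such plans with lengths tending to infinity, and pass to a subsequence along which the initial beliefs and each letter converge. The limit is an infinite optimal plan. By (3), it eventually follows some $z\in\mathcal Z$.

By forgetting and continuity, $V=U$ on the periodic belief orbit of $z$, and the pairs $\langle z_t,0\rangle$ are optimal there. Suppose they were the only optimal pairs on that orbit. They would then be the only optimal pairs nearby, and a plan that follows $z$ for long enough could never measure. The finite plans in our sequence follow $z$ for arbitrarily long, which is a contradiction. This proves the claim.

For noncritical $c$, only finitely many plans are therefore optimal anywhere. Using all of them as nodes proves part 2. ∎

In the terms of Krale, Simão, and Jansen, part 2 gives a finite formula for the exact measuring value:

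$$Q(b,\langle a,1\rangle)-Q(b,\langle a,0\rangle)=-c+\gamma\big(bP_av-\max_i bP_a\alpha_i\big).$$

It also makes optimality checkable.

**Corollary 1.** *There is an algorithm that takes a rational ACNO-MDP and, if it halts, returns the exact value function and an optimal finite controller. For each rational $\gamma$, it halts at every rational point of an open set of triples $(P,R,c)$ of full measure.*

*Proof.* Enumerate the finite controllers. For each one, solve the linear system for its vectors $\alpha_i$. Put $W(b)=\max_ib\alpha_i$ and $\bar v(s)=W(\delta_s)$. Use linear programming to test whether all the functions

$$b\mapsto b(R_a+\gamma P_a\alpha_i)\quad\text{and}\quad b\mapsto b(R_a-c\mathbf 1+\gamma P_a\bar v)$$

lie below $W$ on $\mathcal B$, and halt if they do.

If the test succeeds, $W$ dominates its Bellman backup, so $W\ge V$. Since $W$ is attained by policies, $W=V$. Conversely, the controller from Theorem 1(2) passes the test. For fixed $\mathcal Z$, being noncritical is an open condition on $(P,R,c)$. The halting set therefore contains the rational points of an open set, which has full measure by Fubini's theorem. ∎

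No such algorithm can halt on every input. A large enough $c$ makes the model unobservable, and it is undecidable whether the discounted value of an unobservable MDP exceeds a given threshold (Madani, Hanks, and Condon 2003).

## 5 Incomplete and Noisy Measurements

Call a signal *ambiguous* if it has positive probability in at least two states. A sensor is *all-or-nothing* if the likelihood vectors of its ambiguous signals are all proportional. Examples are the perfect sensor, the uninformative sensor, and any sensor that either reports the state or fails, with a state-dependent failure rate.

**Theorem 2.** *Fix $S$, $A$, $s_0$, any $\gamma\in(0,1)$ and any sensor.*

1. *If the sensor is all-or-nothing and $c=0$, then almost every $(P,R)$ has an optimal finite controller.*
2. *If the sensor is not all-or-nothing, then for every $c\ge0$ there is a nonempty open set in which almost every $(P,R)$ has no optimal finite controller.*

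*In particular, almost every POMDP with a given sensor has an optimal finite controller if and only if the sensor is all-or-nothing.*

### 5.1 All-or-Nothing Sensors Suffice

*Proof of Theorem 2(1).* Proportional likelihoods give the same posterior, so we merge the ambiguous signals. Let $D$ be the diagonal matrix of their total likelihood. If $D=0$, the model is an MDP and we are done. Otherwise, with $T_a=\gamma P_aD$, the Bellman equation is (2) with rewards

$$\tilde R_a=R_a+\gamma P_a(I-D)v.$$

Hence $V$ equals the open-loop value $U_{P,\tilde R}$.

Suppose this open-loop problem is locked. Whenever the state is known to be $s$, start an optimal word for $\delta_s$, and follow it for as long as the signals are ambiguous. These words are eventually periodic, so this is an optimal finite controller.

The rewards $\tilde R$ depend on the unknown $v$, but $R$ can be recovered from them:

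$$R_a=\tilde R_a-\gamma P_a(I-D)\big(U_{P,\tilde R}(\delta_s)\big)_{s\in S}.$$

This defines a locally Lipschitz map $(P,\tilde R)\mapsto(P,R)$ between spaces of equal dimension, so it sends null sets to null sets. Every model without an optimal finite controller lies in the image of the null set from Lemma 1(a). ∎

### 5.2 All Other Sensors Fail

Two inequivalent ambiguous signals let us build a model in which the belief moves up and down in nearly equal steps. The next lemma lists the properties we need, all of which survive perturbation. We name two of the control actions $0$ and $1$, and write

$$H(b)=Q(b,\langle1,1\rangle)-Q(b,\langle0,1\rangle).$$

Given $S_1\subset S$ and constants $\Lambda,\eta>0$, define

$$p(b)=b(S_1),\qquad y(b)=\frac1\Lambda\log\frac{p(b)}{1-p(b)},\qquad b\prec b'\iff p(b')-p(b)>\eta\|b'-b\|.$$

Given signals $o,o'$, let $f_\uparrow$ be the belief update for two steps of $\langle0,1\rangle$ with signals $o'$ and then $o$. Let $f_\downarrow$ be the update for the opposite order.

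**Lemma 2.** *If the sensor is not all-or-nothing, one can choose $o,o',S_1$, constants $\Lambda,\eta,\sigma,c_0>0$ and $\tau\ge10$, and a nonempty open set $\mathcal N$ of pairs $(P,R)$ with $P$ positive, such that the following hold on $\mathcal N$ for all $c\in[0,c_0]$.*

1. *Only $\langle0,1\rangle$ and $\langle1,1\rangle$ are ever optimal. Moreover, $H<0$ where $y\le\tau-0.1$, and $H>0$ where $y\ge\tau+0.1$.*
2. *The maps $f_\uparrow,f_\downarrow$ preserve $\prec$. If $b\prec b'$ and $H(b)\ge0$, then $H(b')>0$. If $y(b')\ge y(b)+0.1$ and one of these values lies in $[-\tau-2,\tau+2]$, then $b\prec b'$.*
3. *Where $|y|\le\tau+2$, the maps $f_\uparrow$ and $f_\downarrow$ change $y$ by $+1$ and $-1$, up to an error of $0.1$. One step of $\langle0,1\rangle$ with signal $o$ or $o'$ takes any belief with $y\ge-5$ to one with $y\le\tau-1$.*
4. *We have $d(bP_0,b'P_0)\le\Lambda(|y(b)-y(b')|+0.1)$ whenever both $y$-values are finite. Some signal sequence leads from $\delta_{s_0}$ to a belief with $|y|\le2$, whichever controls are used.*
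5. *If $|H(b)|<\sigma$, then replacing $R_1$ by $R_1+t\mathbf 1$ within $\mathcal N$ moves $H(b)$ by at least $|t|/2$, in the direction of the sign of $t$.*

The proof is in Appendix A.2.

*Proof of Theorem 2(2).* Scaling $R$ and $c$ together does not change the optimal policies, so we may assume $c\le c_0$. Fix a model in $\mathcal N$. We first show that every optimal policy reaches beliefs at which $|H|$ is arbitrarily small.

*Pulling back the decision boundary.* Put $h_0=H$. By item 1, it has a zero $b_0$ with $|y(b_0)-\tau|<0.1$. Given $h_n$ and a zero $b_n$, write $y_n=y(b_n)$ and set

$$h_{n+1}=h_n\circ f_{n+1},\qquad f_{n+1}=\begin{cases}f_\uparrow&\text{if }y_n>0,\\ f_\downarrow&\text{otherwise.}\end{cases}$$

By item 2, each $h_n$ inherits the property that $b\prec b'$ and $h_n(b)\ge0$ imply $h_n(b')>0$. Comparing with $b_n$ gives

$$h_n>0\text{ where }y\ge y_n+0.1,\qquad h_n<0\text{ where }y\le y_n-0.1.\tag{4}$$

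By item 3 and the intermediate value theorem, $h_{n+1}$ has a zero $b_{n+1}$ whose $y$-value is within $0.2$ of $y_n-1$ in the first case, and of $y_n+1$ in the second. The construction therefore continues indefinitely. It gives $-1.2\le y_n\le\tau-0.7$ for all $n\ge1$, and $|y_n|\le1.2$ from some index $n_0$ onward.

*Following it forward.* By item 4, an optimal policy reaches a belief $b$ with $|y(b)|\le2$. Take $n$ large, and apply $f_n,f_{n-1},\dots,f_1$ in this order to both $b$ and $b_n$.

When $j$ maps remain, the orbit of $b_n$ is at a zero of $h_j$. By (4), its $y$-value is then within $0.1$ of $y_j$.

The $y$-values of the two orbits initially differ by at most $3.2$. After the first transition, their Hilbert distance is at most $3.3\Lambda$ by item 4, and it then decreases geometrically. Their $y$-values differ by at most $d/\Lambda$.

Thus the orbit of $b$ has $|y|\le4.6$ while $j\ge n_0$. For large $n$, it has $-5\le y\le\tau-0.5$ while $1\le j<n_0$. At the intermediate single steps, item 3 gives $y\le\tau-1$.

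By item 1, the only optimal pair along this path is $\langle0,1\rangle$. So the policy follows the path with positive probability. The distance from its endpoint to a zero of $H$ tends to zero as $n\to\infty$, as required.

*Counting controllers.* Fix $P$ and a finite controller. Its value is affine in $R$ and the optimal value is convex in $R$, so the set $C$ of rewards for which it is optimal is convex.

Suppose $C$ has an interior point $R$ with $(P,R)\in\mathcal N$. For small $t>0$, the controller remains optimal when $R_1$ is replaced by $R_1\pm t\mathbf 1$. It reaches a belief with $|H|<\min\{\sigma,t/2\}$, and neither this belief nor its action there depends on the rewards. By item 5, the two perturbed models require different actions at that belief, which is a contradiction.

The part of $C$ inside $\mathcal N$ thus lies in the boundary of a convex set, and is null. The set of models for which a given controller is optimal is closed, so Fubini's theorem applies. There are countably many finite controllers, which completes the proof. ∎

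## 6 Related Work

Planning with costly exact measurements goes back at least to Hansen (1994). The closest guarantees are those of Krale, Simão, and Jansen (2023) and Kapoor and Nair (2025), discussed above. For general POMDPs, Hansen (1997) develops policy iteration over finite controllers, and the test in Corollary 1 is the usual Bellman test for such methods. What is new in the corollary is that the test succeeds for almost every model. Yu and Bertsekas (2008) and Kutay, Eryilmaz, and Shroff (2026) study how closely finite memory can approach the optimal value.

Lemma 1 is related to the typical periodicity of piecewise contractions. Nogueira, Pires, and Rosales (2014) prove this on the interval. Gaivão and Pires (2024) and Jain and Liverani (2024) obtain results in higher dimensions. The scheme of combining slow growth of itineraries with transversality comes from this literature, and Gao, Shen, and Zhang (2025) use a related scheme in ergodic optimization. In our setting the switching surfaces are defined by the unknown value function and cannot be perturbed separately, so both ingredients have to be derived.

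The mixture distribution in Appendix A.1 is a standard device from universal coding (see Ryabko 1988). Theorem 2(2) builds on Rabin's (1963) observation that probabilistic automata with cut-points can define nonregular languages. Its robust covering argument follows the idea of a blender (Bonatti and Díaz 1996).

## 7 Conclusion

We showed that almost every ACNO-MDP has an optimal finite controller, and that exact planning is possible on an open set of full measure. Among POMDPs with a fixed sensor, finite controllers are almost always optimal exactly when the sensor is all-or-nothing.

Several questions remain. The proof gives no bound on the size of the controller. For all-or-nothing sensors that reveal the state only some of the time, we treated $c=0$ and left positive costs open. The results also do not cover the long-run average criterion, or fixed dynamics that are not forgetting, such as those with several absorbing states.

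## A Proofs

### A.1 Proof of Lemma 1

We use three known results.

- **Sublevel sets** (Carbery, Christ, and Wright 1999). If a smooth function $g$ on an interval satisfies $|g^{(m)}|\ge\delta>0$ for some $m\ge1$, then $\{|g|\le\epsilon\}$ has length at most $C_m(\epsilon/\delta)^{1/m}$.
- **Szegő's theorem** (1922). If the coefficients of a power series take finitely many values, and the series continues analytically across a point of the unit circle, then the coefficients are eventually periodic.
- **Entropy** (Walters 1982). A subshift of positive topological entropy carries an ergodic measure of entropy $h>0$. For such a measure, the length-$k$ cylinder of almost every sequence has mass $e^{-hk+o(k)}$.

In both parts of the lemma, we have a family of forgetting problems that depends affinely on a parameter $\theta$ in a connected open set $\Theta$. In part (a), we restrict to positive $P$ for this purpose.

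A *past* is a sequence $x=(\dots,x_{-2},x_{-1})$. By forgetting, the limit $b_x=\lim_kf_{x_{-k}\dots x_{-1}}(b)$ exists and does not depend on $b$. A *fork* is a triple $\phi=(x,w,w')$ of a past and two infinite words with $w_0\ne w'_0$. Its *tie function* is

$$F_\phi(\theta)=b_x(\alpha_w-\alpha_{w'}).$$

We call $\phi$ *breakable* if $F_\phi$ is not identically zero on $\Theta$. The truncation $\phi|k$ consists of the last $k$ letters of $x$ and the first $k$ letters of $w$ and $w'$.

**Step 1: Tie functions are uniformly analytic.** *Each $\theta_0\in\Theta$ has a complex neighbourhood on which all $F_\phi$ are holomorphic and, for some $C$ and $\rho<1$,*

$$|F_\phi-F_{\phi'}|\le C\rho^k\quad\text{whenever }\phi|k=\phi'|k.\tag{5}$$

Near $\theta_0$, the absolute row sums of the $T_a$ are uniformly below one. The series for $\alpha_w$ therefore converge geometrically and uniformly.

For the pasts, choose $n$ such that at $\theta_0$ every $f_u$ with $|u|=n$ has complex derivative of norm at most $1/4$ on $\mathcal B$. These maps are rational. For small $\delta$ and complex $\theta$ near $\theta_0$, they are thus $1/2$-Lipschitz on the $\delta$-neighbourhood of $\mathcal B$ in the complex hyperplane $b\mathbf 1=1$.

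For $\theta$ closer still, they send $\mathcal B$ to within $\delta/2$ of itself, and so map that neighbourhood into itself. Hence $b_x(\theta)$ is a uniform limit of holomorphic functions. The last $k$ letters of $x$ determine it up to $O(2^{-k/n})$. This proves (5).

**Step 2: Breakable forks.** *A fork is breakable if $x$ is not eventually periodic, or if the two-sided sequence $xw$ is periodic.*

Consider the power series

$$J(g)=\sum_{t\ge0}g^t\big(\mathbb 1[w_t=w_0]-\mathbb 1[w'_t=w_0]\big).$$

Since $J(0)=1$, it does not vanish on any interval. In part (b), $\partial F_\phi/\partial\xi_{w_0}=J(\gamma)$, so every fork is breakable.

In part (a), first suppose that $D$ is not a multiple of $I$. Take $P_a=\mathbf 1\pi$ for a positive belief $\pi$, and $R_a=\mathbb 1[a=w_0]\mathbf 1$. Then $F_\phi=J(\gamma\pi D\mathbf 1)$. The argument ranges over an interval as $\pi$ varies, so again every fork is breakable.

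If $D$ is a multiple of $I$, absorb the multiple in $\gamma$. Let $\pi$ be uniform, and let $e$ be the difference of two distinct point masses. For small $\lambda$, small $\zeta\in\mathbb R^A$ and any $r\in\mathbb R^A$, consider

$$P_a=\mathbf 1(\pi+\zeta(a)e)+\tfrac\lambda2e^\top e,\qquad R_a=\tfrac12r(a)e^\top .$$

These matrices are positive and stochastic. From the belief $\pi+Ye$, action $a$ earns $r(a)Y$ and leads to $\pi+(\lambda Y+\zeta(a))e$. With $z=xw$ and $z'=xw'$, this gives

$$F_\phi=\sum_{k\ge1}\lambda^{k-1}\sum_{t\ge0}\gamma^t\big[r(z_t)\zeta(z_{t-k})-r(z'_t)\zeta(z'_{t-k})\big].\tag{6}$$

Assume that (6) vanishes identically.

Suppose $z$ has period $n$. The coefficient of $\lambda^{n-1}$ is bilinear in $(r,\zeta)$, so it vanishes for all $r$ and $\zeta$. Summing it over the indicators of all ordered pairs of distinct letters yields

$$\sum_{t\ge0}\gamma^t\,\mathbb 1[z_t\ne z_{t-n}]=\sum_{t\ge0}\gamma^t\,\mathbb 1[z'_t\ne z'_{t-n}].$$

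The left side is zero. The right side is at least one, because $z'_0\ne z_0=z_{-n}=z'_{-n}$. So $z$ is not periodic.

Now take $\zeta$ injective and let $r$ be the indicator of $w_0$. Separating the terms of (6) with $k>t$ from those with $k\le t$ gives

$$Y_0(\lambda)J(\gamma\lambda)+K(\lambda)=0,\qquad Y_0(\lambda)=\sum_{k\ge1}\zeta(x_{-k})\lambda^{k-1}.$$

The contribution of time $t$ to $K$ is $O(t\gamma^t\max\{1,|\lambda|\}^t)$. Hence $K(\lambda)$ and $J(\gamma\lambda)$ are both holomorphic for $|\lambda|<1/\gamma$. It follows that $Y_0=-K(\lambda)/J(\gamma\lambda)$ continues across some point of the unit circle. By Szegő's theorem, $x$ is eventually periodic. This proves the claim.

**Step 3: A universal distribution on words.** Enumerate the pairs $(m,\nu)$ in which $\nu$ is a positive rational distribution on $A^m$. Draw the $j$-th pair with probability $2^{-j}$, and concatenate independent blocks with law $\nu$. Let $q(u)$ be the probability that the result begins with $u$.

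If $u$ has length $k$ and its consecutive length-$m$ blocks are $u^{(i)}$, then

$$-\log q(u)\le C_{m,\nu}-\sum_{i\le k/m}\log\nu(u^{(i)}).$$

This has two consequences.

- **(Q1)** For a stationary process of entropy $h$, we have $\mathbb E[-\log q(z_0\dots z_{k-1})]\le kh+o(k)$. To see this, choose $\nu$ close to the law of a length-$m$ block, let $k\to\infty$, and then let $m\to\infty$.
- **(Q2)** Let $X$ be a subshift of zero topological entropy, and let $u_k$ be words of length $k$. Suppose that, for each $m$, the number of positions at which $u_k$ has a length-$m$ factor not occurring in $X$ is bounded in $k$. Then $q(u_k)=e^{-o(k)}$. To see this, spread half the mass of $\nu$ uniformly over the $e^{o(m)}$ length-$m$ factors of $X$, and take the same limits.

**Step 4: Ties have exponentially small mass.** Fix $\theta_0$ and a breakable fork $\phi_0$. Since $F_{\phi_0}$ is analytic and $\Theta$ is connected, it has a nonzero directional derivative of some order $m\ge0$ at $\theta_0$.

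By (5) and Cauchy's estimates, the same derivative of $F_\phi(\theta)$ is bounded away from zero on a *box* $W\times Z$. Here $W$ is a ball around $\theta_0$, and $Z$ is the set of forks that share a sufficiently long truncation with $\phi_0$. For $\theta\in W$, put

$$\mathcal T_k(\theta)=\{\phi|k:\ \phi\in Z,\ F_\phi(\theta)=0\}.$$

If $m=0$, this set is empty. Otherwise, fix $\phi\in Z$. The set $\{\theta\in W:\phi|k\in\mathcal T_k(\theta)\}$ is relatively closed, and by (5) it lies in $\{|F_\phi|\le C\rho^k\}$. Apply the sublevel estimate on lines in the chosen direction. This bounds the measure of the set by $C'e^{-2\kappa k}$, where $C'$ and $\kappa>0$ depend only on the box.

Summing over truncations gives $\int_Wq^{\otimes3}(\mathcal T_k(\theta))\,d\theta\le C'e^{-2\kappa k}$. By Markov's inequality and the Borel–Cantelli lemma, almost every $\theta\in W$ satisfies

$$q^{\otimes3}(\mathcal T_k(\theta))\le e^{-\kappa k}\quad\text{for all large }k.\tag{7}$$

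Countably many boxes cover all pairs $(\theta,\phi)$ with $\phi$ breakable. Almost every $\theta$ satisfies (7) for each of these boxes with $\theta\in W$. Fix such a $\theta$. We show that its problem is locked.

**Step 5: The optimal subshift.** Let $X$ be the set of $z\in A^{\mathbb Z}$ such that $z_{\ge t}$ is optimal from $b_{z_{<t}}$ for every $t$. It is closed and shift-invariant.

*For each $m$ there is an $N_m$ such that, in any optimal word, every length-$m$ factor that starts after position $N_m$ occurs in $X$.*

Otherwise, some word $u$ that does not occur in $X$ appears in optimal words at positions tending to infinity. Shift these positions to zero and take a subsequential limit $z$. By forgetting, the beliefs at each shifted time $t$ converge to $b_{z_{<t}}$. Optimality passes to the limit, so $z\in X$. But $z$ contains $u$, which is a contradiction.

**Step 6: $X$ has zero topological entropy.** Otherwise, $X$ carries an ergodic measure of entropy $h>0$. Draw a past $x$ from this measure, and draw two futures $w,w'$ independently given $x$. Both futures are optimal from $b_x$.

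The conditional entropy of $w_0$ given $x$ is $h$, so $w_0\ne w'_0$ with positive probability. The law of $x$ has no atoms, because cylinder masses decay exponentially. There are only countably many eventually periodic pasts, so almost surely $x$ is not one of them.

By Step 2, $\phi=(x,w,w')$ is therefore a breakable fork with $F_\phi(\theta)=0$, with positive probability. Hence one of our boxes has $\theta\in W$ and $\beta:=\Pr(\phi\in Z)>0$.

Let $\mu_k$ be the law of $\phi|k$. The last $k$ letters of $x$ have entropy at least $kh$. Given all of $x$, the two future blocks have joint entropy $2kh$. So $\mu_k$ has entropy at least $3kh$. Applying (Q1) to each of the three blocks gives

$$\mathrm{KL}(\mu_k\,\|\,q^{\otimes3})=o(k).$$

On the other hand, $\mu_k(\mathcal T_k(\theta))\ge\beta$. By the data-processing inequality and (7), the divergence is at least $\beta\kappa k-\log2$ for large $k$. This is a contradiction.

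**Step 7: No breakable ties remain.** *If $x$ is the past of a point of $X$, and $w,w'$ are optimal from $b_x$ with $w_0\ne w'_0$, then $\phi=(x,w,w')$ is not breakable.*

By Steps 5 and 6 and (Q2), we have $q^{\otimes3}(\phi|k)=e^{-o(k)}$. If $\phi$ were breakable, $(\theta,\phi)$ would lie in one of the boxes, and $\phi|k$ would belong to $\mathcal T_k(\theta)$ for every $k$. This contradicts (7).

**Step 8: The problem is locked.** Let $M\subseteq X$ be a minimal subshift, and suppose it is infinite. Then it has factors of every length with two different right extensions. By compactness, it contains sequences $xw$ and $xw'$ with $w_0\ne w'_0$. The past $x$ is not eventually periodic, since otherwise $M$ would contain a periodic orbit. This contradicts Steps 2 and 7. Every minimal subshift of $X$ is therefore a periodic orbit.

Let $z\in X$ be periodic. Again by Steps 2 and 7, $z_t$ is the only optimal letter at $b_{z_{<t}}$. The same holds at nearby beliefs, so forgetting makes $z$ attracting.

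The orbit closure of any point of $X$ contains a minimal subshift. Every point of $X$ thus contains a key of some attracting sequence. By compactness, there are an $m$ and finitely many attracting sequences such that every length-$m$ factor of $X$ contains one of their keys. By Step 5, every optimal word contains one of these keys within a bounded number of letters. ∎

### A.2 Proof of Lemma 2

We construct a base model and take $\mathcal N$ to be a small neighbourhood of it.

**Reduction to one coordinate.** Let $o,o'$ be ambiguous signals with nonproportional likelihoods $L,L'$. Pick two states in each support. A graph with at most two edges is bipartite, so there is a partition $S=S_1\cup S_2$ such that both supports meet both parts.

For positive distributions $\pi_i$ on $S_i$, put

$$\Lambda=\log\frac{\pi_1L}{\pi_2L}-\log\frac{\pi_1L'}{\pi_2L'}.$$

If $\Lambda$ vanished for all choices, both ratios $\pi_iL/\pi_iL'$ would equal one fixed constant, and $L,L'$ would be proportional. We may therefore assume $\Lambda>0$, after swapping $o$ and $o'$ if necessary. Put

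$$\ell=\Lambda^{-1}\log(\pi_1L/\pi_2L),\qquad\ell'=\ell-1,\qquad\tau_0=10+|\ell|.$$

In the base model, every action moves states in $S_1$ according to $\epsilon\pi_1+(1-\epsilon)\pi_2$, and states in $S_2$ according to $(1-\epsilon)\pi_1+\epsilon\pi_2$, where $0<\epsilon<1/2$. All belief updates then depend on $b$ only through $p(b)$.

Let $g$ be the map $p\mapsto\epsilon+(1-2\epsilon)p$, written in the coordinate $y$. It is odd, increasing, bounded and $1$-Lipschitz. As $\epsilon\to0$, it tends locally uniformly to the identity. A step with signal $o$ or $o'$ sends $y$ to $-g(y)+\ell$ or $-g(y)+\ell'$. Hence $f_\uparrow$ and $f_\downarrow$ act as

$$y\mapsto g(g(y)-\ell')+\ell\qquad\text{and}\qquad y\mapsto g(g(y)-\ell)+\ell'.$$

Fix $\epsilon$ so that these maps are within $0.05$ of $y+1$ and $y-1$ for $|y|\le\tau_0+3$.

**Choice of the threshold.** We choose $\tau\in(\tau_0,\tau_0+1)$, with corresponding probability $p^*$, such that in the base model:

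- **(T1)** No nonempty signal sequence takes $p^*$ to itself.
- **(T2)** The preimages of $p^*$ under compositions of $f_\uparrow$ and $f_\downarrow$ are dense in $[0,1]$.

A nonempty signal sequence acts on $p$ by a fractional-linear map that is not onto $[0,1]$. It has at most two fixed points, so (T1) excludes only countably many thresholds.

For (T2), take any target in $(\tau_0,\tau_0+1)$. It has an infinite backward orbit: take a preimage under $f_\uparrow$ when $y>0$, and under $f_\downarrow$ otherwise. By Birkhoff contraction, the corresponding long compositions send all of $[0,1]$ arbitrarily close to the target.

For any open interval $I\subset[0,1]$, the union of the images of $I$ is therefore open and dense in the range of thresholds. Baire's theorem, applied over all rational intervals $I$, gives (T2) for a residual set of thresholds. So (T1) and (T2) can be met together.

Set $R_0=0$, $R_1=\mathbf 1_{S_1}-p^*\mathbf 1$, and $R_a=-2\cdot\mathbf 1$ for all other actions. In the base model, $H=p-p^*$.

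**Measuring is strictly optimal.** In the base model with $c=0$,

$$V(b)=\sum_{t\ge0}\gamma^t\sum_{o_1,\dots,o_t}\Big(\Pr\nolimits_b(o_1,\dots,o_t,\ s_t\in S_1)-p^*\Pr\nolimits_b(o_1,\dots,o_t)\Big)^+.$$

Each term is the positive part of an affine function of $p(b)$. By (T2), the kinks of these terms are dense, so $V$ is strictly convex in $p$.

The posteriors after $o$ and $o'$ have different values of $p$. By Jensen's inequality, measuring is strictly better than not measuring at every belief. Also, control actions other than $0$ and $1$ are strictly suboptimal.

By compactness, both statements persist for nearby models and all $c\le c_0$, for some $c_0>0$. The cost then only subtracts $c/(1-\gamma)$ from $V$ and does not affect $H$. We take $c=0$ from now on.

**Items 3 and 4.** In the base model, one step with signal $o$ or $o'$ from $y\ge-5$ gives $y\le5+|\ell|\le\tau-5$. Moreover,

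$$d(bP_0,b'P_0)=\Lambda|g(y(b))-g(y(b'))|\le\Lambda|y(b)-y(b')|.$$

Both two-step maps are increasing and $1$-Lipschitz in $y$. So $f_\uparrow$ raises any finite $y\le-1$ by at least $0.95$ without passing $0.05$. The symmetric statement holds for $f_\downarrow$ on $y\ge1$. After one step with signal $o$, the value of $y$ is finite. Hence some finite signal sequence leads from $\delta_{s_0}$ to $|y|\le1$.

These bounds, and the one imposed when fixing $\epsilon$, all have slack. Items 3 and 4 therefore hold for nearby models.

**The order.** In the base model, each of $f_\uparrow,f_\downarrow$ has the form $\psi\circ p$, where $(p\circ\psi)'\ge c_1>0$ and $\|\psi'\|\le C_1$ on $[0,1]$. Choose $\eta<\min\{1,c_1/(2C_1)\}$, small enough that the last statement of item 2 holds.

In a nearby model, the update differs from $\psi\circ p$ by a map whose Lipschitz constant $\delta$ is as small as we wish. Let $b\prec b'$ and $t=p(b')-p(b)$. The images of $b$ and $b'$ differ by at least $(c_1-\delta/\eta)t$ in $p$, and by at most $(C_1+\delta/\eta)t$ in norm. For small $\delta$, they are again ordered.

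**The function $H$.** Choose $n$ with $6\gamma^{n+1}/(1-\gamma)\le\eta/4$. In the base model, start from a belief with $p=p^*$. By (T1), the optimal control is unique at each of the next $n$ steps, for every signal sequence. It depends only on that sequence, and not on the first control.

By compactness, the same controls are uniquely optimal for nearby models and all initial beliefs in a slab $|p-p^*|\le2\sigma$. Take $\sigma$ so small that this slab lies in $|y-\tau|<0.1$. On the slab,

$$H(b)=b\omega+\gamma^{n+1}E(b).$$

Here $\omega$ is the difference between the reward vectors of two fixed policy trees covering times $0,\dots,n$, and $E$ is the difference between their optimal continuation values.

Each continuation value is a supremum of linear functions of $b$ whose coefficients are at most $3/(1-\gamma)$ in absolute value. It changes by at most $|t|/(1-\gamma)$ when $R_1$ is shifted by $t\mathbf 1$.

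Under the base transitions, the two trees earn the same rewards after time zero, so $\omega=R_1-R_0$. By continuity, we can shrink $\mathcal N$ so that two things hold on the slab:

- The function $H-p$ is $\eta/2$-Lipschitz.
- Shifting $R_1$ by $t\mathbf 1$ moves $H$ by at least $|t|/2$, in the direction of the sign of $t$.

Shrink $\mathcal N$ once more, so that $|H-(p-p^*)|<\sigma$ on all of $\mathcal B$. This gives the remaining part of item 1. It also gives item 5, since any belief with $|H|<\sigma$ lies in the slab.

Finally, let $b\prec b'$ and $H(b)\ge0$, so that $p(b)>p^*-\sigma$. If $p(b')>p^*+2\sigma$, then $H(b')>0$. Otherwise both beliefs lie in the slab, and

$$H(b')-H(b)\ge p(b')-p(b)-\tfrac\eta2\|b'-b\|>0.$$

This completes item 2, and with it the proof. ∎
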